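# A Short Proof of the Convergence Rate for Sparse Estimation of High-dimensional Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_1$-penalized correlation estimator of Cui, Leng and Sun has squared Frobenius error $O_p(s\log p/n)$ under exponential-type or polynomial-type tails. The existing proof imports concentration bounds that need a different argument for each type of tail. A short, self-contained proof is given in which both types are handled by Markov's inequality for one positive product. No truncated variables, bias estimates or Bernstein-type inequalities are used. The same argument shows that $4\gamma+4$ moments suffice when $p\le cn^\gamma$.

**Keywords:** Correlation matrix; High-dimensionality; Markov's inequality; Rate of convergence; Sparsity.

## 1. Introduction

The accuracy of a sparse covariance estimator is largely decided by the worst entry of the sample matrix from which it is computed. Let $x_k=(X_{k1},\dots,X_{kp})^T$, $k=1,\dots,n$, be independent and identically distributed with sample mean $\bar x$, and write

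$$\Sigma_n=(\hat\sigma_{ij})_{1\le i,j\le p}=\frac1{n-1}\sum_{k=1}^n(x_k-\bar x)(x_k-\bar x)^T .$$

Under suitable tail conditions, all entries of $\Sigma_n$ are accurate to order $\sqrt{\log p/n}$, even if $p$ is much larger than $n$.

Bickel and Levina (2008) and Cai and Liu (2011) used this fact to analyze thresholding. Rigollet and Tsybakov (2012) deduced from it Frobenius oracle inequalities for soft thresholding. Xue et al. (2012) added an eigenvalue constraint and treated both exponential-type and polynomial-type tails. Liu et al. (2014) and Cui et al. (2016) applied such constrained estimators to correlations. For Gaussian data, Zhao (2026) recently derived the entrywise bound for sample correlations from a matrix deviation inequality.

The main statistical result of Cui et al. (2016), their Theorem 2, bounds the squared Frobenius error by $O_p(s\log p/n)$, where $s$ counts the nonzero off-diagonal correlations. Most of the work lies in their two concentration lemmas. For the first they refer to Cai and Liu (2011) and Xue et al. (2012), and the derivation of the second is omitted. The proofs known to us use an exponential moment calculation for light tails. For heavy tails they start again with truncation, a bias estimate and Bernstein's inequality.

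In this paper we replace those arguments by one lemma with a four-line proof, and we prove the whole theorem from first principles. The only tools are Taylor's formula and the inequalities of Markov and Cauchy–Schwarz.

Section 2 recalls the estimator. Section 3 explains the simplification and its debts to earlier work. Section 4 states the results and Section 5 concludes. The complete proofs are in the appendix.

## 2. Sparse Estimation of Correlation

Let $R_n=(r_{ij})$ be the sample correlation matrix, with $r_{ij}=\hat\sigma_{ij}/\sqrt{\hat\sigma_{ii}\hat\sigma_{jj}}$. If a denominator vanishes, we use the corresponding entry of the identity matrix. For $\rho>0$ and $\varepsilon>0$, the estimator of Cui et al. (2016) is

$$\hat R=\arg\min_R\Big\{\frac12\|R-R_n\|_F^2+\rho|R|_1:\ R\succeq\varepsilon I,\ R_{jj}=1,\ j=1,\dots,p\Big\}. \tag{1}$$

Here $|R|_1=\sum_{i,j}|R_{ij}|$, and $\|\cdot\|_F$ is the norm of the inner product $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$.

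## 3. The Argument

An entrywise bound cannot be avoided. Suppose that the true correlation matrix is $I$ and $\varepsilon<1$. Then $s=0$, and the theorem asserts that $\hat R=I$ with probability tending to one. This requires $|r_{ij}|\le\rho$ for all $i\ne j$, since otherwise a small change in one symmetric pair of entries of $I$ lowers the objective in (1). The task is therefore to reach such a bound cheaply.

To control an average of independent variables $Y_k$, one would like to apply Markov's inequality to $\prod_k e^{tY_k}$. Under polynomial-type tails this product may have infinite mean, which is why the usual proofs truncate and recenter the $Y_k$. Quoting the inequality of Fuk and Nagaev (1971) shortens the text, but moves that work into the quoted result.

We leave the variables unchanged and use the product

$$\prod_{k=1}^n\big\{1+tY_k+t^2Y_k^2\,\phi(|Y_k|)\big\},\qquad \phi\ge1. \tag{2}$$

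Every factor is positive, so Markov's inequality applies. The linear term is $Y_k$ itself, so there is no bias. Each factor dominates $e^{tY_k}$ whenever $e^{t|Y_k|}\le\phi(|Y_k|)$. The two tail conditions then become two choices of the weight $\phi$.

Two smaller steps also disappear. Adding a constant coordinate to the data turns sample means into sample second moments, so they need no estimate of their own. Using $|r_{ij}|\le1$ takes us from covariances to correlations without controlling a denominator.

The ingredients have precedents. Products of positive quadratics, with $1/2$ in place of $\phi$, are the basis of Catoni (2012, Proposition 2.1). He uses them for M-estimators and, with a further remainder estimate, for the sample mean. Setting aside the event that some summand is large is classical (Fuk and Nagaev (1971)). For exponential-type tails, our Taylor bound and choice of $t$ follow Cai et al. (2011). Our contribution is to combine these ideas through the weight in (2), so that one calculation does all the work.

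The final deterministic step is the standard basic inequality for the lasso (Bühlmann and van de Geer (2011)). It is the calculation of Xue et al. (2012) and Cui et al. (2016), applied directly at the minimizer so that no convexity argument is needed. Oymak and Hassibi (2013) give deterministic bounds for general convex penalties.

## 4. Statistical Properties

Write $R^0=(r^0_{ij})$ for the population correlation matrix, and put $A_0=\{(i,j):i\ne j,\ r^0_{ij}\ne0\}$ and $s=|A_0|$. The dimension $p\ge2$, the distribution and $\varepsilon$ may depend on $n$. The constants $\kappa,\eta,\gamma,c,\tau,K_1$ below are positive and do not.

**Theorem 1.** *Suppose that $R^0\succeq\varepsilon I$, that $\operatorname{Var}(X_{kj})\ge\kappa$ for all $j$, and that one of the following holds.*

*a. (Exponential-type tails) $\log p\le n$ and $E\exp(\eta X_{kj}^2)\le K_1$ for all $j$.*

*b. (Polynomial-type tails) $p\le cn^\gamma$ and $E|X_{kj}|^{4\gamma+4+\tau}\le K_1$ for all $j$.*

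*There is $M_0$, depending only on these constants, such that for any constant $M\ge M_0$ and $\rho=M\sqrt{\log p/n}$,*

$$\Pr\big\{\|\hat R-R^0\|_F>(4\sqrt s+2z)\rho\big\}\le\frac1{p+z}+o(1)\qquad\text{for all } z\ge0. \tag{3}$$

*The $o(1)$ term does not depend on $z$, and is zero under a. In particular, if $p\to\infty$ or $s\ge1$, then*

$$\|\hat R-R^0\|_F^2=O_p\Big(s\frac{\log p}{n}\Big). \tag{4}$$

This is Theorem 2 of Cui et al. (2016), with an explicit probability bound and with its conventions spelled out. As in their proof, $M$ is a sufficiently large constant.

The condition $R^0\succeq\varepsilon I$ is their choice of $\varepsilon$, made just after their theorem. Without it the error is at least $\varepsilon-\lambda_{\min}(R^0)$. No constant in Theorem 1 depends on $\varepsilon$, so every positive definite $R^0$ is covered.

The only case left out of (4) is $s=0$ with bounded $p$. There (3) still holds, but (4) is false. For two independent standard normal variables and $\varepsilon<1$, we have $\hat R\ne I$ whenever $|r_{12}|>\rho$. The probability of this event tends to $\Pr\{|N(0,1)|>M\sqrt{\log2}\}>0$.

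A third choice of $\phi$ in the same proof weakens the moment assumption.

**Corollary 1.** *Theorem 1 remains true with $\tau=0$ in condition b.*

## 5. Conclusion

The rate of Cui et al. (2016) follows from Markov's inequality for the product (2) and two short deterministic comparisons. The type of tail affects only the choice of a weight and of a constant. The proof also covers bounded dimension and the endpoint of $4\gamma+4$ moments.

## Appendix

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent and identically distributed with mean $\mu$ and average $\bar Y$. Let $\phi\ge1$ be a nondecreasing function with $E\{Y_1^2\phi(|Y_1|)\}\le K$, and let $t>0$. If $e^{t|Y_k|}\le\phi(|Y_k|)$ for all $k$ on an event $G$, then for every $x$,*

$$\Pr\big(G\cap\{\bar Y-\mu>x\}\big)\le\exp(Knt^2-ntx).$$

*Proof.* The variables $Q_k=1+tY_k+t^2Y_k^2\phi(|Y_k|)$ are independent, and positive because $1+v+v^2>0$. Also $EQ_k\le1+t\mu+Kt^2\le e^{t\mu+Kt^2}$. On $G$, Taylor's bound $e^v\le1+v+v^2e^{|v|}$ gives $e^{tY_k}\le Q_k$. The event in question thus implies $\prod_kQ_k>e^{nt(\mu+x)}$, and Markov's inequality gives the result. □

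Put $Z_{kj}=(X_{kj}-EX_{kj})/\sqrt{\operatorname{Var}(X_{kj})}$ for $1\le j\le p$, add the coordinate $Z_{k0}=1$, and define

$$m_{ij}=\frac1n\sum_{k=1}^nZ_{ki}Z_{kj},\qquad d=\max_{0\le i,j\le p}|m_{ij}-Em_{ij}|.$$

**Lemma 2.** *For every sample and all $1\le i,j\le p$, we have $|r_{ij}-r^0_{ij}|\le4d$.*

*Proof.* Correlations lie in $[-1,1]$, so we may assume $d\le1$. Let $S_{ij}=m_{ij}-m_{0i}m_{0j}$ be the sample covariances of the standardized data, with divisor $n$. Then $|S_{ij}-r^0_{ij}|\le d+d^2\le2d$. In particular $S_{ii}$ and $S_{jj}$, and hence their geometric mean, are within $2d$ of $1$. Since $S_{ij}=r_{ij}\sqrt{S_{ii}S_{jj}}$ and $|r_{ij}|\le1$, we get $|r_{ij}-S_{ij}|\le2d$. Adding the two bounds proves the lemma. □

**Proof of Theorem 1.** Either tail condition bounds the means, so $|Z_{kj}|\le C(1+|X_{kj}|)$ for $j\ge1$ and a constant $C$. After changing $\eta$ and $K_1$, the same condition therefore holds for all $Z_{kj}$, $0\le j\le p$.

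*Step 1: the weight.* Set $t=\alpha\sqrt{\log p/n}$, and choose

$$\alpha=\eta/2,\quad \phi(y)=e^{\alpha y}\quad\text{under a};\qquad\qquad \alpha=1,\quad\phi(y)\equiv e\quad\text{under b}.$$

In both cases $E\{Z_{kj}^4\phi(Z_{kj}^2)\}\le K/2$ for a constant $K$. Since $|Z_{ki}Z_{kj}|\le\max(Z_{ki}^2,Z_{kj}^2)$, each of the $2(p+1)^2$ sequences $Y_k=\pm Z_{ki}Z_{kj}$ satisfies $E\{Y_k^2\phi(|Y_k|)\}\le K$.

Let $G$ be the event that $e^{t|Y_k|}\le\phi(|Y_k|)$ for all these sequences and all $k$. Under a, $G$ always occurs because $t\le\alpha$. Under b, it fails only if some $Z_{kj}^2$ exceeds $1/t$, so Markov's inequality gives

$$\Pr(G^c)\le n(p+1)K_1t^{2\gamma+2+\tau/2}=O\big(n^{-\tau/4}(\log n)^{\gamma+1+\tau/4}\big)=o(1).$$

*Step 2: the union bound.* Take $M_0=4(7+K\alpha^2)/\alpha$ and $u=1+z/p\ge1$. Apply Lemma 1 with $x=u\rho/4$ to each of the $2(p+1)^2\le p^5$ sequences. This gives

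$$\Pr\big(G\cap\{4d>u\rho\}\big)\le p^{\,5+K\alpha^2-\alpha Mu/4}\le p^{-2u}\le\frac1{pu}=\frac1{p+z}, \tag{5}$$

where the last inequality uses $p^u\ge p$ and $p^u\ge2^u\ge u$.

*Step 3: the estimator.* Suppose that $4d\le u\rho$, and let $\Delta=\hat R-R^0$. As $R^0$ is feasible in (1), the objective at $\hat R$ is at most the objective at $R^0$. Expanding the square and using Lemma 2, we obtain

$$\begin{aligned}\frac12\|\Delta\|_F^2&\le\langle R_n-R^0,\Delta\rangle+\rho\big(|R^0|_1-|\hat R|_1\big)\\&\le\frac{z\rho}{p}|\Delta|_1+\rho\sum_{i,j}\big(|\Delta_{ij}|+|r^0_{ij}|-|r^0_{ij}+\Delta_{ij}|\big).\end{aligned}$$

Each summand is at most $2|\Delta_{ij}|$. It vanishes outside $A_0$, where $r^0_{ij}=0$ or $\Delta_{ij}=0$. By the Cauchy–Schwarz inequality, the right side is at most $(z+2\sqrt s)\rho\|\Delta\|_F$. Hence $\|\Delta\|_F\le(4\sqrt s+2z)\rho$.

Together with (5) and the bound on $\Pr(G^c)$, this proves (3). For (4), take $z=0$ if $p\to\infty$. If $s\ge1$, take $z$ to be an arbitrarily large constant and use $4\sqrt s+2z\le(4+2z)\sqrt s$. □

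**Proof of Corollary 1.** Only Step 1 changes. Take $\alpha=1$ and $\phi(y)=(1+y)^{2\gamma}$, so that $4\gamma+4$ moments bound $E\{Z_{kj}^4\phi(Z_{kj}^2)\}$. Let $T=n^{1/2}(\log n)^{1/4}$. Then $tT=O((\log n)^{3/4})$, while $\log\phi(T)\ge\gamma\log n$. For large $n$, the inequality $ty\le\log\phi(y)$ therefore holds at $y=0$ and $y=T$, and by concavity on all of $[0,T]$. Thus $G$ fails only if some $Z_{kj}^2$ exceeds $T$, and

$$\Pr(G^c)\le n(p+1)K_1T^{-2\gamma-2}=O\big((\log n)^{-(\gamma+1)/2}\big)=o(1).\qquad\square$$
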